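# It Takes a Square Root: Sharp Training Set Sizes for Amortized Inference with Bounded Nuisance Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized posterior estimators are cheapest to train on small sets of observations, but are deployed on large ones. We ask how small the training sets can be when the observations in a set share a nuisance that is not recorded. Suppose that, given the target, the density of one observation stays within a fixed factor of a common reference and ranges over a family of metric dimension $d$. We prove that two such models that are $\delta$-close in total variation on sets of size $n$ are $e^{Cd}(\delta+e^{-n})^{cn/N}$-close on sets of size $N\ge n$. The constants depend only on the fixed factor. The sample space and the priors are arbitrary, and no sufficient statistic or smoothness is assumed.

With a matching construction, this shows that in the worst case, sets of size $\Theta(\sqrt{dN})$ are necessary and sufficient to determine the posterior at size $N$ to fixed accuracy. For a bounded number of candidate models that includes the truth, and $n$ between a large multiple of $\sqrt{dN}$ and a small multiple of $N$, the worst-case number of training sets is $\exp\Theta(dN/n)$. Without the bound on densities, size $O(K^{1/3}N^{2/3})$ suffices, where $K$ is an $L^1$ entropy of the nuisance family. We do not know whether this last rate is sharp.

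## 1 Introduction

A collider analysis, a multi-view reconstruction and a molecular assay each combine many observations that share an unknown calibration, scene or structure. The posterior of the target depends on how this nuisance couples the observations. An amortized estimator must learn the coupling from examples, and examples of the deployment size $N$ are expensive.

Wehenkel et al. (2026) split the task in two. Their PAIRS procedure trains a mean-pool encoder on sets of at most two elements, which they justify when a suitable sufficient statistic exists. It then trains the inference head on sets of the deployment size. They argue informally that pairs already carry all the information about the generative process, and they leave open the trade-off between larger sets and more sets. Both points lead to a question that does not depend on the architecture: *what do sets of size $n$ reveal about the posterior at size $N$?*

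We answer it up to constants for nuisance families with bounded density ratios and metric dimension $d$. Our contributions are:

1. An inequality that transfers agreement between two such hierarchical models from size $n$ to size $N$, with Hölder exponent of order $n/N$.
2. A matching lower bound, which holds even when an exactly sufficient encoder is known. Together these give the worst-case set size $\sqrt{dN}$ and the worst-case exchange rate between set size and number of sets.
3. A weaker transfer inequality that needs only a bound on $L^1$ covering numbers.

## 2 Background and Methods

A hierarchical model $P$ draws a target $\theta$ and a nuisance $\psi$, and then independent observations from $p(x\mid\theta,\psi)$. Write $P_m$ for the law of $(\theta,x_1,\dots,x_m)$. The training data are $M$ independent draws from $P_n$, so $\psi$ is not recorded. All spaces are standard Borel and all densities are jointly measurable.

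We measure a posterior estimator $q$ by

$$\operatorname{Err}_N(q)=\mathbb E_{X\sim P_N}\operatorname{TV}\big(P(\cdot\mid X),\,q(\cdot\mid X)\big).$$

If $q$ is the posterior of another model $Q$, the triangle inequality gives

$$\operatorname{Err}_N(q)\le 2\operatorname{TV}(P_N,Q_N).\tag{1}$$

### 2.1 Nuisance Families and Their Dimension

For each $\theta$, fix a reference probability measure $\nu_\theta$. The *nuisance family* of a model is the set $\mathcal M_\theta=\{p(\cdot\mid\theta,\psi):\psi\in\Psi\}$ of densities with respect to $\nu_\theta$. For $B\ge2$ and $d\ge1$, let $\mathcal H(B,d,N)$ consist of the models that satisfy the following for every $\theta$.

- **(A1) Bounded effect.** Every $p\in\mathcal M_\theta$ takes values in $[1/B,B]$.
- **(A2) Dimension.** For every $r\ge\sqrt{d/N}$, the part of $\mathcal M_\theta$ in any closed $L^2(\nu_\theta)$ ball of radius $2r$ can be covered by at most $e^d$ closed balls of radius $r$.

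Under (A1), the $L^2$ and Hellinger distances are comparable, and (A2) is a metric dimension in the sense of Le Cam (1973) and Birgé (1983). A bi-Lipschitz family with $k$ parameters and bounded distortion has $d=O(k)$. A Lipschitz family over the unit ball of $\mathbb R^k$ has $d=O(k\log N)$, even if it is singular. Two models in the class share the references $\nu_\theta$, but may have different nuisance families and different priors.

### 2.2 Transfer Across Set Sizes

**Theorem 1 (Transfer inequality).** *There are $c,C>0$, depending only on $B$, such that for all $P,Q\in\mathcal H(B,d,N)$ and $1\le n\le N$,*

$$\operatorname{TV}(P_N,Q_N)\le e^{Cd}\big(\operatorname{TV}(P_n,Q_n)+e^{-n}\big)^{cn/N}.$$

In particular, exact agreement at size $n$ gives $\operatorname{TV}(P_N,Q_N)\le e^{Cd-cn^2/N}$. This is small once $n$ exceeds a large multiple of $\sqrt{dN}$. Approximate agreement suffices if the error is below $e^{-C'dN/n}$. Both thresholds have the right order.

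**Theorem 2 (Matching lower bound).** *There are absolute constants $c,C>0$ such that, for $d\ge2$ and $N\ge Cd$, there are models $P,Q\in\mathcal H(2,d,N)$ with a binary target and the same law of the observations, for which:*

1. *the two posteriors at size $N$ are at expected total variation distance at least $0.98$;*
2. *$P_n=Q_n$ for $n\le c\sqrt{dN}$;*
3. *$\operatorname{TV}(P_n,Q_n)\le e^{-cdN/n}$ for $n\le cN$.*

*The two models share an exactly sufficient mean-pool encoder of width at most $d$.*

Theorem 1 justifies the following procedure.

> **Algorithm 1: Fit on small sets, infer on large sets**
>
> **Require:** a finite class $\mathcal F$ of hierarchical models, and $M$ draws $(\theta^{(j)},X^{(j)})$ from $P_n$.
>
> **Stage 1.** Choose $Q\in\mathcal F$ to maximize $\sum_j\log Q_n(\theta^{(j)},X^{(j)})$.
>
> **Stage 2.** Return the posterior of $Q$ for sets of size $N$.

**Corollary 3 (Set size against number of sets).**

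*(a) Let $\mathcal F\subset\mathcal H(B,d,N)$ be finite and contain $P$. Let $\varepsilon,\alpha\in(0,1/2)$ and $D=d+\log(1/\varepsilon)$. For a constant $C$ depending only on $B$, if*

$$C\sqrt{DN}\le n\le N\qquad\text{and}\qquad M\ge\log(|\mathcal F|/\alpha)\,e^{CDN/n},$$

*then Algorithm 1 has $\operatorname{Err}_N\le\varepsilon$ with probability at least $1-\alpha$.*

*(b) Suppose a procedure sees $M$ sets of size at most $n$ and attains $\operatorname{Err}_N<0.49$ with probability at least $2/3$ under both models of Theorem 2. Then $n>c\sqrt{dN}$. If $n\le cN$, then also $M\ge\frac13e^{cdN/n}$.*

Fix $B$, a small accuracy, a high confidence and the number of candidates. When $\min\{n,\log M\}$ exceeds a large multiple of $d$, Corollary 3 says that the largest deployment size that can be guaranteed is

$$N\asymp\frac nd\,\min\{n,\log M\}.\tag{2}$$

A weaker transfer inequality holds without (A1).

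**Theorem 4 (Unbounded nuisance effects).** *Let $K\ge1$. Suppose that, for every $\theta$, the nuisance families of $P$ and $Q$ are dominated and can each be covered by at most $e^K$ balls of radius $K/N$ in $L^1$. Then, with absolute constants and for $1\le n\le N$,*

$$\operatorname{TV}(P_N,Q_N)\le e^{CK}\big(\operatorname{TV}(P_n,Q_n)+e^{-n}\big)^{c(n/N)^2}.$$

Here exact agreement at a large multiple of $K^{1/3}N^{2/3}$ determines the posterior to fixed accuracy. All proofs are in the appendices.

### 2.3 From Theory to Practice

Three features of these results limit how they should be read.

**(i) The lower bound is a worst case.** It uses discrete priors, and smoother models may be much easier. It shows that a perfect encoder does not remove the need for large sets. With polynomially many training sets, some problems require $n\gtrsim dN/\log N$. Thus the large sets used to train the PAIRS head cannot be dispensed with in general.

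**(ii) The upper bound concerns hierarchical models.** It applies to any fitted $Q$ in the class, however it was trained. By Pinsker's inequality, the excess joint log-loss at size $n$ bounds $\operatorname{TV}(P_n,Q_n)$, and hence the posterior error at size $N$. It does not cover an arbitrary network trained only to predict $\theta$. We make no claim about the cost of computing either stage of Algorithm 1.

**(iii) The nuisance is hidden.** Recorded nuisances can be absorbed into $\theta$. If all of them are recorded, single observations determine the model. The dimension $d$ counts only what is hidden, and the dimension of $\theta$ does not enter Theorem 1.

## 3 Related Work

Within amortized inference, the closest result is that of Jiang, Wang and Yang (2026). For regular models and encoders, they show that a Deep Set point estimator trained at size $n$ retains its first-order behavior while $N=o(n^2)$. Their argument uses a Laplace expansion, and they leave posterior estimation for future work. Theorem 1 concerns the whole posterior, allows a hidden nuisance with an arbitrary prior, and is non-asymptotic. Sun, Fang and Nicholls (2026) build sample-size scaling into the posterior estimator. Cannella et al. (2026) explain length generalization in empirical Bayes through fractional posteriors. Tahmasebi and Weber (2026) study size generalization for size-consistent functions of sets and graphs.

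For binary observations, the square root is known. Bogdanov et al. (2019) prove that symmetric laws on long bit strings with equal $n$-wise marginals have $N$-wise marginals within $O(N^{3/2})e^{-\Omega(n^2/N)}$. They need no analogue of (A1). Vinayak et al. (2019) estimate a population of coin biases at Wasserstein rate $\max\{1/n,1/\sqrt{n\log M}\}$, and equating this with $N^{-1/2}$ gives (2) for $d=1$. Li et al. (2015) learn mixtures supported on a low-dimensional linear space, and Vandermeulen and Scott (2019) identify finite mixtures from grouped samples. A family satisfying (A2) can be infinite and can span an infinite-dimensional space. Theorem 1 covers such families, with the optimal dependence on $d$.

Our proof combines two known ideas. Complex-analytic treatment of an erasure channel is used in population recovery (Polyanskiy, Suresh and Wu, 2017; De, O'Donnell and Servedio, 2017). Our forecaster is a product update with multiple learning rates, following Gaillard, Stoltz and van Erven (2014), Koolen and van Erven (2015), and Orseau, Lattimore and Legg (2017). The step we believe to be new is to replace erased observations by draws from this forecaster. Its regret bound then controls the continuation to complex erasure probabilities. The lower bound combines moment matching with the standard use of linear codes in secret sharing.

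## 4 Examples

**The bump hunt.** In the example of Wehenkel et al. (2026), a narrow Gaussian signal with fraction $\theta$ and unknown location $\psi$ sits on a standard Gaussian background. Restrict $\theta$ to $[0,\theta_0]$ with $\theta_0<1$, and $\psi$ to a compact interval. Relative to the background, the density is $1-\theta+\theta g_\psi$, where $g_\psi$ is bounded and bi-Lipschitz in $\psi$. So (A1) and (A2) hold with $d=O(1)$. Any model in the class that matches this one on a large multiple of $\sqrt N$ events has nearly the same posterior on $N$ events.

**Template mixtures.** Mixtures of $k$ densities with values in $[1/B,B]$ satisfy (A2) with $d=2k$. The fitted model need not use the true templates.

**Nonparametric nuisances.** Densities on $[0,1]$ that satisfy (A1) and lie in a Hölder ball of smoothness $a$ have $L^2$ entropy $O(r^{-1/a})$. Hence $d=O(N^{1/(2a+1)})$, and sets of size $O(N^{(a+1)/(2a+1)})$ determine the posterior to fixed accuracy.

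**Gaussians.** A Gaussian whose nuisance covariance ranges over a compact set of positive definite matrices can violate (A1). In fixed dimension, Theorem 4 applies with $K=O(\log N)$.

## 5 Conclusion

For nuisance families with bounded effects and dimension $d$, the worst-case set size needed to determine the posterior at size $N$ is of order $\sqrt{dN}$. Above this threshold, smaller sets can be compensated by more sets, at a worst-case price exponential in $dN/n$. Neither statement depends on the inference architecture.

Two questions remain. We do not know whether the square root survives without (A1), since Theorem 4 gives only the exponent $2/3$. We also do not know how much smoothness of the prior improves (2).

## A Proof of Theorem 1

**Overview of results.** Proposition 5 is the theorem for one value of $\theta$. Lemmas 6 and 7 are scalar tools, used again for Theorem 4.

**Structure of the proof.** Fix a test on $N$ observations and generate its input sequentially. Each observation is real with probability $s$, and is otherwise drawn from a forecast based on the past. The difference between the two models in the expected test value is a polynomial in $s$. At $s=1$ it is the quantity we want to bound. At small $s$ it is controlled by $n$ observations. A regret bound controls it on a complex region joining the two, and interpolation finishes the proof. We use several blocks with different values of $s$ to avoid a logarithmic loss.

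In this appendix, $\|\cdot\|$ applied to functions is the $L^2(\nu)$ norm, and applied to measures is the total mass of the variation. Constants $c,C$ depend only on $B$ and may change between lines. Numbered constants stay fixed once chosen.

**Proposition 5.** *Let $\mathcal M$ be a family of densities with respect to $\nu$ that satisfies (A1) and (A2). Let $\mu$ be a signed measure on $\mathcal M$ with $\|\mu\|\le1$, and put*

$$\delta_m=\Big\|\int p^{\otimes m}\,\mu(dp)\Big\|_{L^1(\nu^m)}.$$

*Then $\delta_N\le e^{Cd}(\delta_n+e^{-n})^{cn/N}$ for $1\le n\le N$.*

**Reduction to Proposition 5.** Let $\rho$ be the average of the two laws of $\theta$. Let $a,a'$ be their densities with respect to $\rho$, so that $a+a'=2$. Let $\pi_\theta,\pi'_\theta$ be the conditional laws of the observation density under $P$ and $Q$, and put

$$\mu_\theta=\tfrac12\big(a(\theta)\pi_\theta-a'(\theta)\pi'_\theta\big).$$

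Then $\|\mu_\theta\|\le1$ and $\operatorname{TV}(P_m,Q_m)=\int\delta_m(\mu_\theta)\,\rho(d\theta)$. The union of the two nuisance families satisfies (A2) with $2d$ in place of $d$. Apply Proposition 5 for each $\theta$, with $c\le1$, and then Jensen's inequality.

### A.1 Two scalar lemmas

Call $s=\xi+\mathrm i\eta\ne0$ *admissible* if $|s|^2\le1.02(\xi-|\eta|)$. Then $0<\xi\le|s|\le1.02$. For such $s$, let $\kappa$ be the power of two in $(\xi^2/640,\xi^2/320]$, and let $\beta=\xi/\kappa$. Thus $1\le\beta\le640/\xi$.

**Lemma 6.** *For admissible $s$ and all $u\ge-1$,*

$$|1+su|^2+\frac{\xi^3}{160}u^2\le(1+\kappa u)^{2\beta}.$$

*Proof.* Admissibility gives $|\eta|\le\xi(1-\xi/1.02)$. By Taylor's formula and Jensen's inequality,

$$e^{-2\xi}-1+2\xi=4\xi^2\int_0^1(1-t)e^{-2\xi t}\,dt\ge2\xi^2e^{-2\xi/3}.$$

Hence $e^{-2\xi}-|1-s|^2\ge\xi^2\chi(\xi)$, where

$$\chi(\xi)=2e^{-2\xi/3}-1-(1-\xi/1.02)^2.$$

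This function is concave on $[0,1.02]$, with $\chi(0)=0$ and $\chi(1.02)>0.013$. So $\chi(\xi)\ge\xi/80$.

Put $h(u)=(1+\kappa u)^{2\beta}$. Since $\log(1-\kappa)\ge-\kappa-\kappa^2$,

$$h(-1)\ge e^{-2\xi}-2\xi\kappa\ge|1-s|^2+\xi^3/160.$$

As $2\beta\ge2$, the function $h''$ is nondecreasing on $[-1,\infty)$. So is

$$\frac{h(u)-1-2\xi u}{u^2}=\int_0^1(1-t)h''(tu)\,dt.$$

Its value at $-1$ is at least $|s|^2+\xi^3/160$. Since $|1+su|^2=1+2\xi u+|s|^2u^2$, the lemma follows. ∎

Let $S=\{z\ne0:|\arg z|<\pi/4\}$, and write $R=1+1/|z|$.

**Lemma 7.** *Let $K\ge0$, $0<z_0<1$ and $0<\Delta\le1$. Suppose $f$ is analytic on $S$, that $|f(z)|\le\exp(KR^{3/2})$ on $S$, and that $|f|\le e^K\Delta$ on $(0,z_0]$. Then $|f(1)|\le e^{6K}\Delta^{2z_0^2/\pi}$.*

*Proof.* On $S$ we have $R^{3/2}\le\sqrt2(1+|z|^{-3/2})$ and $\operatorname{Re}z^{-3/2}\ge\cos(3\pi/8)|z|^{-3/2}$. Therefore

$$g(z)=f(z)\exp\big(-K(2+4z^{-3/2})\big)$$

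satisfies $|g|\le1$ on $S$ and $|g|\le\Delta$ on $(0,z_0]$.

The map $z\mapsto\sqrt{z^4-z_0^4}$ takes $S\setminus(0,z_0]$ conformally to the right half-plane. The slit corresponds to $\mathrm i[-z_0^2,z_0^2]$, and $1$ goes to $\sqrt{1-z_0^4}$. The harmonic measure of the slit seen from $1$ is thus $\omega=\frac2\pi\arcsin z_0^2\ge2z_0^2/\pi$.

The two-constants theorem (Ransford, 1995, Section 4.3) states that an analytic function bounded by $1$, and by $\Delta$ on a boundary set of harmonic measure $\omega$ seen from a point, is at most $\Delta^\omega$ in modulus at that point. Apply it to $g$. ∎

### A.2 Proof of Proposition 5

Since $\delta_N\le1$ and $(e^{-n})^{cn/N}\ge e^{-n}$, we may assume that $n$ exceeds any fixed multiple of $d$. Put $\Delta=\min\{1,\delta_n+e^{-n}\}$. We write $\mathbb P_p,\mathbb E_p$ for independent sampling from $p$.

**Step 1: nets, local weights and an estimator.**

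For $r\ge\sqrt{d/N}$, let $\mathcal N_r$ be a maximal subset of $\mathcal M$ with pairwise distances greater than $2r$. By iterating (A2), a ball of radius $2^kr$ contains at most $e^{kd}$ points of $\mathcal N_r$. In particular the net is finite. Every $p\in\mathcal M$ is within $2r$ of it.

For $q\in\mathcal M$, define a probability $w_{q,r}$ on $\mathcal N_r$ as follows. Draw $k\ge1$ with probability $2^{-k}$, and then draw a uniform net point within $2^kr$ of $q$. Suppose $y\in\mathcal N_r$ and $\|y-p\|\le2r$, and put $t=\|p-q\|/r$. Taking $k=\lceil\log_2(2+t)\rceil$ gives, for every $A\ge1$,

$$\log\frac1{w_{q,r}(y)}\le6d\log(2+t)\le6d\log(2+A)+\frac{6d\,t^2}{A^2}.\tag{3}$$

Given $m\le N$ observations, take $r=\sqrt{d/m}$. Let $\hat q$ minimize $\|y\|^2-\frac2m\sum_iy(x_i)$ over $y\in\mathcal N_r$, with a fixed rule for ties. We claim that for some $c_0>0$,

$$\mathbb E_p\exp\big(c_0m\|\hat q-p\|^2\big)\le e^{Cd}\qquad(p\in\mathcal M).\tag{4}$$

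Choose a net point $y_0$ within $2r$ of $p$. If $\|y-p\|\ge4r$, the event $\hat q=y$ forces the empirical mean of $y-y_0$ to exceed its expectation by at least $\frac38\|y-p\|^2$. This function is bounded by $B$ and has variance at most $\frac94B\|y-p\|^2$. Bernstein's inequality gives

$$\mathbb P_p(\hat q=y)\le e^{-2c_0m\|y-p\|^2}.$$

Summing over dyadic shells, the left side of (4) is at most

$$e^{16c_0d}+\sum_{k\ge2}e^{(k+1)d-c_04^kd}\le e^{Cd}.$$

**Step 2: a forecaster with multiple learning rates.**

Take a finite set of densities $y$, with positive weights $w(y)$ of sum at most one. For $\kappa\in\{2^{-1},2^{-2},\dots\}$, start from $W_1(y,\kappa)=\kappa w(y)$. In round $\tau$, set

$$\hat p_\tau=\frac{\sum_{y,\kappa}\kappa W_\tau(y,\kappa)\,y}{\sum_{y,\kappa}\kappa W_\tau(y,\kappa)},\qquad v_\tau(y)=\frac{y(x_\tau)}{\hat p_\tau(x_\tau)}-1,$$

$$W_{\tau+1}(y,\kappa)=W_\tau(y,\kappa)\big(1+\kappa v_\tau(y)\big).$$

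The weights remain positive. The choice of $\hat p_\tau$ makes $\sum\kappa W_\tau v_\tau=0$, so their sum is conserved. For every sequence of observations, and all $y$ and $\kappa$, it follows that

$$\prod_\tau\big(1+\kappa v_\tau(y)\big)\le\frac1{\kappa w(y)}.\tag{5}$$

When the densities $y$ belong to $\mathcal M$, each $\hat p_\tau$ takes values in $[1/B,B]$.

**Step 3: one block with a complex sampling probability.**

Fix an admissible $s$, with its associated $\kappa$ and $\beta$. Fix $p\in\mathcal M$ and a density $y\in\mathcal M$ used by the forecaster. In a given round, put $u=p/\hat p-1$ and $v=y/\hat p-1$. Both take values in $[-1,B^2]$.

Since $(1+\kappa u)^{2\beta}\le e^{2\xi u}\le C$, Lemma 6 gives a constant $c_1>0$ with

$$\log|1+su|\le\beta\log(1+\kappa u)-2c_1\xi^3u^2.$$

By concavity of the logarithm and $\kappa\le\xi^2/320$,

$$\begin{aligned}
\beta\log\frac{1+\kappa u}{1+\kappa v}&\le\xi\frac{u-v}{1+\kappa v}\le\xi(u-v)+\xi^3|v|\,|u-v|\\
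&\le\xi(u-v)+c_1\xi^3u^2+C(u-v)^2.
\end{aligned}$$

Under $\hat p$, the bounded function $u-v$ has mean zero and second moment at most $B\|p-y\|^2$. Therefore

$$\int|\hat p+s(p-\hat p)|\,e^{c_1\xi^3u^2}(1+\kappa v)^{-\beta}\,d\nu\le\int\hat p\,e^{\xi(u-v)+C(u-v)^2}d\nu\le e^{C\|p-y\|^2}.$$

Consider $T$ rounds, and put $U=\sum_\tau(p(x_\tau)/\hat p_\tau(x_\tau)-1)^2$. Integrate the rounds from last to first and use (5). This gives

$$\int e^{c_1\xi^3U}\prod_{\tau=1}^T\big|\hat p_\tau+s(p-\hat p_\tau)\big|(x_\tau)\,d\nu^T\le\exp\Big\{\frac C\xi\Big(\log\frac1{w(y)}+\log\frac2\xi\Big)+CT\|p-y\|^2\Big\}.\tag{6}$$

**Step 4: the analytic family.**

Let $J$ be the largest integer with $N8^{-J}\ge d$. Put $N_j=\lceil N8^{-j}\rceil$ and $r_j=\sqrt{d/N_j}$. Arrange blocks of $N_j$ rounds in the order $j=J,J-1,\dots,0$. The final block has $N$ rounds.

Let $q_j$ be the estimator of Step 1 computed from block $j$, and let $q_{J+1}$ be any fixed member of $\mathcal M$. Put $Z_j=N_j\|p-q_j\|^2$. By (4), and because $N_{J+1}\le2d$,

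$$\mathbb E_pe^{c_0Z_j}\le e^{Cd}\qquad(0\le j\le J+1).\tag{7}$$

In block $j$, restart the forecaster on $\mathcal N_{r_j}$ with weights

$$w_j=\sum_{l=j+1}^{J+1}2^{j-l}w_{q_l,r_j}.$$

This defines $\hat p_\tau$ as a function of the past observations alone.

For the analysis, choose $y_j\in\mathcal N_{r_j}$ within $2r_j$ of $p$, so that $N_j\|p-y_j\|^2\le4d$. Put $\ell_j=\log(1/w_j(y_j))$. Since $N_j\le8^{l-j}N_l$, (3) gives, for all $l>j$ and $A\ge1$,

$$\ell_j\le(l-j)+6d\log(2+A)+6\cdot8^{l-j}Z_l/A^2.\tag{8}$$

For $z\in S$, define

$$s_j(z)=\frac{(1+b_j)z}{z+b_j},\qquad b_j=\frac{2^{-j}}{50}.$$

Since $(1+b_j)/s_j-1=b_j/z$ lies in $S$, each $s_j$ is admissible. Direct calculation gives

$$s_j(1)=1,\qquad\operatorname{Re}s_j\ge\frac1{2R},\qquad|1-s_j|\le2^{-j}R.\tag{9}$$

For real $0<z\le1$, we also have $0<s_j\le\min\{1,100\cdot2^jz\}$.

Let $j(\tau)$ be the block containing round $\tau$. Define the complex density

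$$L_{z,p}=\prod_\tau\big[\hat p_\tau+s_{j(\tau)}(z)(p-\hat p_\tau)\big](x_\tau).$$

Let $\phi$ be the sign of $\int p^{\otimes N}\mu(dp)$, evaluated on the final block. Integrating over all rounds with respect to $\nu$, put

$$f(z)=\int\mu(dp)\int\phi\,L_{z,p}.$$

This is a polynomial in $s_0,\dots,s_J$, so it is analytic on $S$. Moreover $f(1)=\delta_N$.

**Step 5: growth in the sector.**

We show that

$$\|L_{z,p}\|_1\le\exp(CdR^{3/2})\qquad(z\in S,\ p\in\mathcal M).\tag{10}$$

Fix $\epsilon>0$ with $8B^2\epsilon\le1$ and $36B^4\epsilon^2\le c_1$. Let $k$ be the smaller of $J+1$ and $\lceil\log_2(R/\epsilon)\rceil$. Then $1\le k\le C\log(2R)$. Call the blocks $j\ge k$ *early*, and the others *late*.

*Late blocks.* Apply (6) to each, using (9) and using (8) with $l=k$. The resulting bounds depend only on the early observations. Integrating out all late blocks therefore contributes at most

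$$\exp\big\{CkR\big(k+d\log(2+A)+\log(4R)+8^kZ_k/A^2\big)\big\}.$$

Choose $A^2$ to be a large constant times $kR8^k$. The contribution is then at most

$$\exp\big\{CdR\log^2(2R)+c_0Z_k/2\big\}.\tag{11}$$

*Early blocks.* Their density relative to $\mathbb P_p$ is

$$D=\prod_{\tau\text{ early}}(1+\zeta_\tau h_\tau),\qquad\zeta_\tau=1-s_{j(\tau)},\qquad h_\tau=\frac{\hat p_\tau(x_\tau)}{p(x_\tau)}-1.$$

The $h_\tau$ are martingale differences under $\mathbb P_p$, and $|h_\tau|\le B^2$. In block $j$ we have $|\zeta_\tau|\le\epsilon2^{k-j}$ and $\sum h_\tau^2\le B^4U_j$, where $U_j$ is the quantity $U$ of Step 3 for that block.

Using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we obtain

$$|1+\zeta h|^4\le e^{4h\operatorname{Re}\zeta+2|\zeta|^2h^2}\le(1+4h\operatorname{Re}\zeta)\,e^{18|\zeta|^2h^2}.$$

The product of the factors $1+4h_\tau\operatorname{Re}\zeta_\tau$ is positive and has mean one. Cauchy–Schwarz and then convexity give

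$$\big(\mathbb E_p|D|^2\big)^2\le\mathbb E_p\exp\Big(\sum_{j\ge k}2^{k-j-1}c_1U_j\Big)\le\max_{j\ge k}\mathbb E_pe^{c_1U_j}.$$

Inequality (6) at $s=1$, applied conditionally on the preceding blocks, gives

$$\mathbb E_pe^{c_1U_j}\le\mathbb E_pe^{C(\ell_j+d)}.$$

Use (8) with $l=j+1$ and a large constant $A$, followed by (7). This bounds the right side by $e^{Cd}$. Thus $\mathbb E_p|D|^2\le e^{Cd}$, which also holds trivially if there are no early blocks.

Combining this with (11), (7) and Cauchy–Schwarz,

$$\|L_{z,p}\|_1\le e^{CdR\log^2(2R)}\,\mathbb E_p\big[|D|e^{c_0Z_k/2}\big]\le e^{CdR^{3/2}}.$$

This proves (10).

**Step 6: small real $z$ is controlled by $n$ observations.**

Let $m=\lfloor c_2n\rfloor$ and $z_0=\sqrt{c_3n/N}$. The constant $c_2\le1/2$ is chosen below. For $0<z\le z_0$, Step 4 gives

$$\sigma:=\sum_\tau s_{j(\tau)}^2\le CNz^2.$$

Given $c_2$, choose $c_3<1$ so small that $B^4\sigma\le m/e^3$.

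Let $\hat q$ be the estimator of Step 1 on a separate sample of size $\lfloor n/2\rfloor$. Decompose

$$\mu=\sum_q\mu_q,\qquad\mu_q(dp)=\mathbb P_p(\hat q=q)\,\mu(dp).$$

Then $\sum_q\|\mu_q\|\le1$. For a fixed $q$, put

$$\Gamma(p,p')=\int\frac{(p-q)(p'-q)}q\,d\nu,\qquad a_k=\iint\Gamma^k\,d\mu_q\,d\mu_q.$$

The kernel $\Gamma$ is positive semidefinite and $|\Gamma|\le B^2$. Hence $0\le a_k\le B^{2k}\|\mu_q\|^2$.

Now $L_{z,q}$ is a probability density. Its conditional density in round $\tau$ is $g_\tau=\hat p_\tau+s_{j(\tau)}(q-\hat p_\tau)\ge1/B$, and

$$\frac{L_{z,p}}{L_{z,q}}=\prod_\tau\Big(1+s_{j(\tau)}\frac{p-q}{g_\tau}(x_\tau)\Big).$$

Under $L_{z,q}$, the conditional expectation of the product of the $\tau$th factors for $p$ and $p'$ is

$$1+s_{j(\tau)}^2\int\frac{(p-q)(p'-q)}{g_\tau}\,d\nu\ \preceq\ 1+B^2s_{j(\tau)}^2\Gamma(p,p').$$

Here $\preceq$ is the positive semidefinite order on kernels in $(p,p')$, and we used $1/g_\tau\le B^2/q$.

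By the Schur product theorem, this order is preserved by pointwise multiplication with a positive semidefinite kernel. The earlier factors form a rank-one such kernel, and the bounds for the later rounds are deterministic such kernels. Integrating from the last round to the first therefore gives

$$\int\frac{L_{z,p}L_{z,p'}}{L_{z,q}}\ \preceq\ \prod_\tau\big(1+B^2s_{j(\tau)}^2\Gamma\big)\ \preceq\ \sum_{k\ge0}\frac{(B^2\sigma)^k}{k!}\Gamma^k.$$

By Cauchy–Schwarz,

$$\Big\|\int L_{z,p}\,\mu_q(dp)\Big\|_1^2\le\sum_{k\ge0}\frac{(B^2\sigma)^k}{k!}a_k.\tag{12}$$

Compare this with real observations. Put $G_q=\int(p/q)^{\otimes m}\mu_q(dp)$, and take its norms under the probability with density $q^{\otimes m}$. Then

$$\|G_q\|_2^2=\iint(1+\Gamma)^m\,d\mu_q\,d\mu_q=\sum_{k=0}^m\binom mka_k.$$

For $1\le k\le m$, the coefficient of $a_k$ in (12) is at most $(m/k)^k\le\binom mk$. For $k>m$, the whole term is at most $e^{-2k}\|\mu_q\|^2$. Taking square roots in (12) and summing over $q$ gives

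$$|f(z)|\le\sum_q\|G_q\|_2+e^{-m}.\tag{13}$$

We bound this sum by interpolating between $L^1$ and $L^3$. Data processing gives

$$\sum_q\|G_q\|_1\le\delta_{\lfloor n/2\rfloor+m}\le\delta_n.$$

By (A1), $\int(p/q)^3q\,d\nu\le1+C\|p-q\|^2$. If $c_2$ is small enough, Minkowski's inequality and (4) give

$$\sum_q\|G_q\|_3\le\int\mathbb E_pe^{Cm\|p-\hat q\|^2}\,|\mu|(dp)\le e^{Cd}.$$

Now use $\|G_q\|_2\le\|G_q\|_1^{1/4}\|G_q\|_3^{3/4}$ and Hölder's inequality in the sum over $q$. Then (13) becomes

$$|f(z)|\le e^{Cd}\delta_n^{1/4}+e^{-m}\le e^{Cd}\Delta^c\qquad(0<z\le z_0).\tag{14}$$

**Step 7: interpolation.**

By (10) and (14), Lemma 7 applies with $K=Cd$ and with $\Delta^c$ in place of $\Delta$. Since $z_0^2=c_3n/N$, we conclude that $\delta_N=f(1)\le e^{Cd}\Delta^{cn/N}$. ∎

## B Proof of Theorem 2

**Step 1: the models.**

Let $k=\lfloor d/2\rfloor$, and let $\nu$ be uniform on $\{1,\dots,k\}\times\{\pm1\}$. For angles $\omega\in\mathbb R^k$, put

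$$p_\omega(a,e)=1+\tfrac e2\cos\omega_a.$$

These densities lie in $[1/2,3/2]$ and in an affine space of dimension $k$. A ball in that space is covered by $5^k\le e^d$ balls of half its radius, so (A1) and (A2) hold. The one-hot encoder has width $2k\le d$, and its mean is sufficient at every set size.

Let $V\subset\mathbb F_2^k$ be a maximal linear subspace whose nonzero vectors all have weight greater than $k/10$. By maximality, the Hamming balls of radius $k/10$ around $V$ cover $\mathbb F_2^k$. Each ball has at most $2^{0.47k}$ points, so $|V^\perp|\le2^{0.47k}$. The corresponding balls around $V^\perp$ thus cover fewer than $2^k$ points. Choose $b^*$ at distance greater than $k/10$ from $V^\perp$.

Put $h=\lfloor\sqrt{N/(C_0k)}\rfloor$, for a large absolute constant $C_0$. Under $P$, draw independently and uniformly

$$\theta\in\{0,1\},\qquad b\in V^\perp,\qquad g\in\{0,\dots,h-1\}^k.$$

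The nuisance is $(b,g)$. Let $b'=b+\theta b^*\bmod2$, and sample from $p_\omega$ with $\omega_a=\pi(2g_a+b'_a)/h$. Obtain $Q$ by reversing the label $\theta$.

**Step 2: $N$ observations reveal the label.**

The statistic $\frac{2k}N\sum_ie_i\mathbf 1\{a_i=a\}$ has mean $\cos\omega_a$ and variance at most $4k/N$. Round it to the nearest value $\cos(\pi j/h)$ with $0\le j\le h$. If the rounding is correct, the parity of $j$ is $b'_a$.

Take $\epsilon=10^{-4}$. Since $N\ge Cd$, we may assume $h\ge2\pi/\epsilon$. The angle $\omega_a$ is within $\epsilon$ of $\pi\mathbb Z$ with probability at most $2\epsilon$. Otherwise the neighboring grid values are at distance at least $\epsilon/h$, and Chebyshev's inequality bounds the probability of a rounding error by $16/(C_0\epsilon^2)$. For large $C_0$, each bit is therefore wrong with probability at most $1/2000$.

By Markov's inequality, at most $k/20$ bits are wrong with probability at least $0.99$. The nearer of the two cosets $V^\perp$ and $V^\perp+b^*$ then identifies $\theta$. Call this decision $\hat\theta$, and put $\pi_X=P(\theta=\hat\theta\mid X)$. Under $Q$ the same conditional probability is $1-\pi_X$. The expected distance between the posteriors is $\mathbb E|2\pi_X-1|\ge0.98$.

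**Step 3: $n$ observations do not.**

For a test $|\phi|\le1$ on $n$ observations, $F(\omega)=\mathbb E_{p_\omega}\phi$ is a trigonometric polynomial whose frequencies satisfy $\|\lambda\|_1\le n$. Moreover

$$\operatorname{TV}(P_n,Q_n)=\tfrac12\sup_\phi\big|\mathbb E_P[F\mid\theta=0]-\mathbb E_P[F\mid\theta=1]\big|.$$

Given $\theta$, the expectation of $e^{\mathrm i\lambda\cdot\omega}$ vanishes unless $\lambda=h\lambda'$ with $\lambda'\in\mathbb Z^k$ and $\lambda'\bmod2\in V$. In that case it equals $(-1)^{\theta\lambda'\cdot b^*}$. It can depend on $\theta$ only if $\lambda'\bmod2$ is a nonzero vector of $V$. Hence

$$\operatorname{TV}(P_n,Q_n)\le\sup_\phi\sum_{\|\lambda'\|_1>k/10}|\widehat F(h\lambda')|.\tag{15}$$

The sum vanishes for $n\le hk/10$. Since $hk\asymp\sqrt{dN}$, this proves item 2.

For item 3, shift each angle by $\pm\mathrm it$, where $0\le t\le1$. The real part of $p_\omega$ still integrates to one and is at least $0.22$. The imaginary part is at most $0.6t$ in absolute value. So $\|p_\omega\|_1\le1+t^2$, and $|F|\le e^{nt^2}$ at the shifted point. Shifting the contour with $t=\|\lambda\|_1/(2n)$ gives

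$$|\widehat F(\lambda)|\le e^{-\|\lambda\|_1^2/(4n)}.$$

For $j>k/10$, at most $2^{2k+j}\le2^{21j}$ integer vectors have $\ell_1$ norm $j$. Put $\Lambda=h^2k/(40n)\asymp N/n$. If $n\le cN$, then $\Lambda\ge40$, and (15) is at most

$$\sum_{j>k/10}\big(2^{21}e^{-\Lambda}\big)^j\le e^{-\Lambda k/20}\le e^{-cdN/n}.\qquad∎$$

## C Proof of Corollary 3

**(a)** Let $H^2=\int(\sqrt{dP_n}-\sqrt{dQ_n})^2$. Apply Markov's inequality to the square root of the likelihood ratio. A candidate $Q$ has likelihood at least that of $P$ with probability at most $(1-H^2/2)^M\le e^{-MH^2/2}$. By a union bound, with probability at least $1-\alpha$ the fitted model satisfies

$$\operatorname{TV}(P_n,Q_n)\le H\le\sqrt{2\log(|\mathcal F|/\alpha)/M}.$$

For $C\ge1$, the assumptions give $\operatorname{TV}(P_n,Q_n)+e^{-n}\le3e^{-CDN/(2n)}$. Theorem 1 and (1) then give $\operatorname{Err}_N\le\varepsilon$ if $C$ is large enough.

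**(b)** The two models have the same law of $X$, and their posteriors are at expected distance at least $0.98$. No estimator can have error below $0.49$ for both. The two success events are therefore disjoint, so the laws of the training data must be at total variation distance at least $1/3$. That distance is at most $M\operatorname{TV}(P_n,Q_n)$. Apply items 2 and 3 of Theorem 2. ∎

## D Proof of Theorem 4

Condition on $\theta$ as in Appendix A, and let $\nu$ dominate both families. Their union has a net of at most $2e^K$ densities, of $L^1$ radius $2K/N$. Run the forecaster on this net, with uniform weights, for a single block of $N$ rounds. Where $\hat p_\tau$ vanishes, all the net densities vanish, and we set $v_\tau=0$. Inequality (5) still holds.

Define $L_{z,p}$ and $f$ as in Step 4, using only $s=s_0(z)$. Let $y$ be a net density nearest to $p$, and put $v=y/\hat p-1$. By Lemma 6,

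$$\begin{aligned}
\int|\hat p+s(p-\hat p)|(1+\kappa v)^{-\beta}d\nu
&\le\int\hat p\,|1+sv|(1+\kappa v)^{-\beta}d\nu+|s|(1-\kappa)^{-\beta}\|p-y\|_1\\
&\le1+CK/N.
\end{aligned}$$

Here $(1-\kappa)^{-\beta}\le e^{2\xi}$ is bounded by an absolute constant. Integrate over the rounds and use (5) and (9). This gives

$$|f(z)|\le(2e^K/\kappa)^\beta e^{CK}\le\exp(CKR^{3/2}).$$

For real $0<z\le z_0=n/(1000N)$, we have $s\le51z\le n/(e^2N)$. The sequence with density $L_{z,p}$ can be generated by independent coin flips. Each round uses a real observation with probability $s$, and otherwise a draw from $\hat p_\tau$. More than $n$ real observations are needed with probability at most $(eNs/n)^n\le e^{-n}$.

On the remaining event, the sequence is the output of a sub-Markov kernel applied to $n$ real observations, and this kernel does not depend on $p$. Hence $|f(z)|\le\min\{1,\delta_n+e^{-n}\}$ on $(0,z_0]$. Lemma 7 gives

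$$\delta_N\le e^{CK}(\delta_n+e^{-n})^{c(n/N)^2}.$$

Averaging over $\theta$ with Jensen's inequality completes the proof. ∎
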